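\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{The Price of Intermittent Connectivity in Decentralized Learning with Independent Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeong, Zecchin and Kountouris describe an unreliable network by the probability $q$ that it is connected and by its expected consensus rate $\delta$ given that it is. Their guarantee depends on the product $q\delta$. We determine the best possible dependence when links fail independently of each other and over time. For $\delta\le1/18$ and networks of at most $M\ge1/\delta$ devices, the worst-case expected flooding time has order
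\[
D=\frac1q+\frac{\log(2+q/\delta)}{\sqrt{q\delta}}+\frac{\log M}{\sqrt\delta}.
\]
For a smooth nonconvex network objective in high dimension, no randomized first-order algorithm guarantees a squared gradient norm below order $\min\{1,D/T\}$ after $T$ rounds. This is attained with exact gradients and error-free messages of unrestricted size. If each local loss must obey the same smoothness bound, the lower bound holds with the two logarithms removed. The main tool is a spectral inequality for first-passage percolation with arbitrary link probabilities.
\end{abstract}

\section{Introduction}
Devices that learn over wireless links see a different topology in every round, and it is often disconnected. Jeong, Zecchin and Kountouris \cite{jeong} summarize such a network by the probability $q$ of a connected round and the expected consensus rate $\delta$ over connected rounds. Their Lemma~1 shows that the overall expected consensus rate $p$ of \cite{koloskova} is at least $q\delta$. Their guarantee for decentralized stochastic gradient descent (DSGD) then contains a term of order $p^{-2}T^{-1/4}$. This raises the question of how much of the dependence on $q$ and $\delta$ is imposed by the network itself.

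On a fixed graph, the optimal dependence on the spectral gap is an inverse square root \cite{scaman,lu}, in agreement with the diameter bound of Alon and Milman \cite{alon}. Expanders can force a further logarithm when the local losses are not uniformly conditioned \cite{yarmoshik}. On adversarially changing graphs the square root is lost \cite{kovalev,huang}. For random graphs, the accelerated methods that we know of pay for an additional parameter: the fluctuation of the gossip matrix relative to its gap \cite{metelev}, or the largest effective resistance of a link \cite{even}. General bounds on information spreading use conductance or edge density \cite{mosk,clementi} and do not give a square root.

In this paper, we answer the question for independent links with arbitrary probabilities, such as those obtained by thresholding independent fading gains. We construct a family of networks on which every algorithm pays the factor $D$ displayed above, and we prove that no network with independent links is worse. Up to logarithms, the optimal factor is $1/q+1/\sqrt{q\delta}$. The proof also bounds the expected flooding time of $m$ devices by $O(1/q+\log m/\sqrt p)$. A constant probability of connectivity therefore suffices for a square root in the \emph{expected} consensus rate, with no assumption on the gaps of the sampled graphs. Our lower bounds also apply to noisy analog transmission. Our upper bounds count rounds and assume error-free messages of unrestricted size.

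\section{System Model}
There are $m\ge2$ devices, and device $i$ holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. They seek a stationary point of $f=\frac1m\sum_if_i$. The symbols $c,C,C_0,\dots$ denote positive universal constants, and $\log$ is the natural logarithm.

\begin{assumption}\label{ass:f}
The function $f$ is $L$-smooth and satisfies $f(0)-\inf f\le\Delta$.
\end{assumption}

\subsection{Computation model}
In the lower bounds, an \emph{algorithm} is any randomized protocol of the following kind. Between rounds, device $i$ may query exact values and gradients of $f_i$ at arbitrary points. It has no other access to the losses except through messages. The total number of queries in $T$ rounds is bounded by some number that does not depend on $d$. Devices may share randomness and may know all future graphs. The output $\hat\theta$ is any function of their final states. Channel noise, added gradient noise, stragglers and stale gradients can all be simulated, so the method of \cite{jeong} is included.

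The upper bound allows weaker devices.

\begin{assumption}\label{ass:comp}
In each round, each device obtains one stochastic gradient with probability at least $\rho$, independently of other rounds. The gradients are unbiased, have variance at most $\sigma^2$, and use independent samples. Stragglers, samples and links are mutually independent.
\end{assumption}

\subsection{Communication model}
In each round, each pair $e$ of devices is linked with probability $\pi_e$, independently over pairs and rounds. Linked devices exchange one message in each direction. Let $W$ be the Metropolis--Hastings matrix of a round. It has $w_{ij}=1/(1+\max\{\deg i,\deg j\})$ on links, zeros at other off-diagonal positions, and unit row sums. Let $\mathcal C$ be the event that the graph is connected. For $x\in\mathbb R^m$, let $\bar x$ be the constant vector with the same mean, and put $\partial_ex=|x_i-x_j|$ for $e=\{i,j\}$.

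\begin{definition}
Such a network is a \emph{$(q,\delta)$-network}, for $q,\delta\in(0,1]$, if $\Prob(\mathcal C)\ge q$ and, for all $x$,
\begin{equation}\label{eq:rate}
\E\big[\norm{Wx-\bar x}^2\mid\mathcal C\big]\le(1-\delta)\norm{x-\bar x}^2 .
\end{equation}
It has \emph{expected consensus rate $p$} if \eqref{eq:rate} holds without conditioning and with $p$ in place of $\delta$.
\end{definition}

Suppose that all devices forward everything they know. The \emph{flooding time} $F$ is the number of rounds until each device has heard from all the others. For disjoint nonempty sets $A,B$, let $\tau(A,B)$ be the number of rounds until some device of $B$ has heard from some device of $A$. Reversing the order of the first $t$ rounds shows that $\Prob(\tau(A,B)\le t)=\Prob(\tau(B,A)\le t)$. We call $A$ and $B$ \emph{$s$-separated} if $\Prob(\tau(A,B)<s)\le1/4$. Finally, let
\[
D(m,q,\delta)=\frac1q+\frac{\log(2+q/\delta)}{\sqrt{q\delta}}+\frac{\log m}{\sqrt\delta}.
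\]

\section{Decentralized SGD with Flooding}
The lower bound is matched by minibatch SGD in which gradients are forwarded rather than mixed (Algorithm~\ref{alg}). All devices compute the same sequence of iterates, each at its own pace. They need no knowledge of $q$, $\delta$ or the link probabilities. The procedure is standard, and our contribution is the bound on the time that it takes.

\begin{algorithm}
\caption{SGD with flooding, at device $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $k=0$ and $\theta^{(0)}=0$, and fix a batch size $b$.
\FOR{$t=1,\dots,T$}
\STATE Unless straggling, draw a gradient at $\theta^{(k)}$ if fewer than $b$ have been drawn for index $k$.
\STATE Once there are $b$, store their mean as the record $g_i^{(k)}$.
\STATE Exchange all stored records with current neighbors.
\IF{$g_1^{(k)},\dots,g_m^{(k)}$ are all stored}
\STATE Set $\theta^{(k+1)}=\theta^{(k)}-\frac1{Lm}\sum_jg_j^{(k)}$ and increase $k$.
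\ENDIF
\ENDFOR
\STATE Device 1 outputs a uniform choice from $\theta^{(0)},\dots,\theta^{(k)}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We first bound the flooding time of every $(q,\delta)$-network. We then construct networks that are this slow and derive the consequences for learning.

\subsection{Effect of Communication Failures}
Flooding from one device is a shortest-path problem whose lengths are the waiting times of the links. The first lemma finds a spanning tree whose waiting times are bounded, apart from a \emph{total} excess of order $1/q$.

\begin{lemma}[Backbone]\label{lem:tree}
Suppose that $\Prob(\mathcal C)\ge q$. Let $Y_e$ be independent exponential variables of rates $-\log(1-\pi_e)$, with $Y_e=0$ if $\pi_e=1$ and $Y_e=\infty$ if $\pi_e=0$. A minimum spanning tree $\mathcal T$ for these lengths satisfies
\[
\E\sum_{e\in\mathcal T}(Y_e-3)_+\le 13/q .
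\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

Now fix any spanning tree $\mathcal T$ and rates $\lambda_e\ge0$ with $\sum_{e\ni v}\lambda_e\le1$ for every $v$. Give the tree edges length 1. For every pair $e$, add a \emph{shortcut} of length $1+X_e$, where the $X_e$ are independent and exponential with rates $\lambda_e$. We call the resulting shortest-path distance the \emph{auxiliary metric}.

On a fixed graph, a distance function changes by at most one along each edge, and this is the source of the square root in \cite{alon}. Here it may change by a large amount across a pair with small rate. The key fact is that its energy is nevertheless as small as on a fixed graph.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $S$ be a nonempty proper set of devices and $k=\min\{|S|,m-|S|\}$. Let $\phi$ be the auxiliary distance from $S$. Let $r$ be the least radius within which $\lceil k/2\rceil$ devices outside $S$ are reached, and put $\psi=\min\{\phi,r\}$. Then $r\le k$ and
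\[
\E\sum_e\lambda_e(\partial_e\psi)^2\le32k .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

\begin{theorem}\label{thm:flood}
Every $(q,\delta)$-network with $m$ devices satisfies
\[
\E F\le C\,D(m,q,\delta).
\]
If it has expected consensus rate $p$, then also
\[
\E F\le C\Big(\frac1q+\frac{\log m}{\sqrt p}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:flood}.
\end{proof}

\subsection{A Family of Slow Networks}
The extremal network is a line that is cut by an obstacle, with rare long links across the obstacle.

\begin{definition}[Obstructed line]
Let $n\ge1$, $0<\beta\le1$ and $\beta/n\le a\le1$. The network $\mathsf L(n,a,\beta)$ has devices $1,\dots,2n$. Consecutive devices are always linked, except that the middle link $\{n,n+1\}$ has probability $a$. Every other pair $i\le n<j$ is a \emph{long link} of probability $\beta/n$. There are no other links.
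\end{definition}

One long link makes the graph connected. When connected rounds are rare, conditioning on $\mathcal C$ therefore inflates the weight of the long links. This makes $\delta$ large although these links seldom carry information.

\begin{lemma}\label{lem:line}
The network $\mathsf L(n,a,\beta)$ has these properties.
\begin{enumerate}
\item[(i)] It is an $(a,\delta)$-network for $\delta=\beta/(18\min\{1,a+n\beta\})$.
\item[(ii)] Its first $\lceil n/2\rceil$ and last $\lceil n/2\rceil$ devices are $s$-separated for $s=\min\{n,1/(4n\beta)\}$.
\item[(iii)] Some two devices are $s$-separated for $s=c\,\beta^{-1/2}\log(1+n\sqrt\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:line}.
\end{proof}

Separation gives an optimization lower bound by a known method. We use the randomly rotated chain of Carmon et al.\ \cite{carmon} and split it between two groups of devices, as in \cite{scaman,lu,huang}.

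\begin{lemma}\label{lem:reduce}
Suppose that the graphs are i.i.d.\ over rounds and connected with positive probability, and that $A,B$ are $s$-separated. For all $L,\Delta>0$, $T\ge1$ and every algorithm, there are a dimension $d$ and losses satisfying Assumption~\ref{ass:f} such that
\[
\E\norm{\nabla f(\hat\theta)}^2\ge cL\Delta\min\{1,s/T\}.
\]
If $|A|,|B|\ge m/4$, each $f_i$ can be taken $L$-smooth with $\norm{\nabla f_i}^2\le CL\Delta$ everywhere.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\subsection{Lower Bound and Convergence Guarantee}

\begin{theorem}\label{thm:lower}
Let $0<q\le1$ and $0<\delta\le1/18$, and let $M\ge1/\delta$ be an integer.
\begin{enumerate}
\item[(a)] Some $(q,\delta)$-network with at most $M$ devices has $\E F\ge cD(M,q,\delta)$. On this network, for all $L,\Delta,T$ and every algorithm, there are a dimension and losses satisfying Assumption~\ref{ass:f} with
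\[
\E\norm{\nabla f(\hat\theta)}^2\ge cL\Delta\min\Big\{1,\frac{D(M,q,\delta)}T\Big\}.
\]
\item[(b)] If each $f_i$ must also be $L$-smooth with $\norm{\nabla f_i}^2\le CL\Delta$, the same statement holds with $1/q+1/\sqrt{q\delta}$ in place of $D(M,q,\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a $(q,\delta)$-network with $m$ devices and error-free messages of unrestricted size. Put $D=D(m,q,\delta)$. Under Assumptions~\ref{ass:f} and~\ref{ass:comp}, Algorithm~\ref{alg} with a suitable batch size satisfies
\[
\E\norm{\nabla f(\hat\theta)}^2\le \frac{CL\Delta}T\Big(D+\frac{\log m}\rho\Big)+C\sigma\sqrt{\frac{L\Delta}{m\rho T}} .
\]
For $\sigma=0$ and $\rho=1$, it satisfies the bound $CL\Delta\min\{1,D/T\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

With exact gradients, Theorems~\ref{thm:lower}(a) and~\ref{thm:upper} determine the minimax error up to a universal constant. For individually $L$-smooth losses, they determine it up to a factor $O(\log M)$ by part (b).

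\section{Examples}
\emph{The estimate $p\ge q\delta$ is sharp.} For $q\ge36\delta$, take $a=q$, $\beta=36q\delta$ and $n=\lfloor\beta^{-1/2}\rfloor$. Appendix~\ref{app:lower} shows that this is a $(q,\delta)$-network. The test vector $x_i=i$ gives $p\le C(n^{-2}+\beta)=O(q\delta)$. Thus Lemma~1 of \cite{jeong} cannot be improved in this range, even with independent links.

\emph{Effective resistance overestimates the number of rounds.} Take $a=1$ and $n=\lceil1/\beta\rceil$, with conductances $\pi_e$. The spectral gap $\mu$ is $O(\beta)$. A ramp of height 1 and width $\beta^{-1/2}$ at one end has energy $O(\sqrt\beta)$, so the largest effective resistance $R_{\max}$ of a link is $\Omega(\beta^{-1/2})$. The time scale $\sqrt{R_{\max}/\mu}$ of accelerated gossip \cite{even} is then $\Omega(\beta^{-3/4})$. Theorem~\ref{thm:flood} gives $O(\beta^{-1/2}\log m)$, although with longer messages than those of \cite{even}.

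\emph{Independence of the links is needed.} Let $m\ge1/(q\delta)$ be a multiple of 4. Let the graph be complete with probability $q\delta$, a fixed line with probability $q(1-\delta)$, and empty otherwise. Then $\Prob(\mathcal C)=q$ and \eqref{eq:rate} holds. The end quarters of the line are $1/(4q\delta)$-separated, so Lemma~\ref{lem:reduce} forces the full factor $1/(q\delta)$.

\section{Conclusion}
With independent link failures and unrestricted error-free messages, the worst-case cost of an unreliable network is $1/q+1/\sqrt{q\delta}$ rounds per gradient step, up to logarithms. We have identified these logarithms exactly for flooding and for a smooth network objective, in the parameter range of Theorem~\ref{thm:lower}. We have not decided whether they are needed when every local loss is $L$-smooth. Nor have we shown that the bound can be attained over the noisy analog channel of \cite{jeong}.

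\appendix

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Let $N_t+1$ be the number of components of the graph $\{e:Y_e\le t\}$. By Kruskal's algorithm, $\mathcal T$ has exactly $N_t$ edges longer than $t$. Hence
\[
\sum_{e\in\mathcal T}(Y_e-3)_+=\int_3^\infty N_t\,dt .
\]
Links with $\pi_e=1$ are present from time 0, and we omit them from the sums below. Put $\nu_e=-\log(1-\pi_e)$ and $u(t)=\E N_t$.

We first bound $u(3)$. Let $I_e(t)$ be the probability that the other edges present at time $t$ do not connect the endpoints of $e$. Then $-u'(t)=\sum_e\nu_e\eu^{-\nu_et}I_e(t)$. The Efron--Stein inequality gives
\[
\operatorname{Var}N_t\le\sum_e(1-\eu^{-\nu_et})\eu^{-\nu_et}I_e(t)\le-t\,u'(t).
\]
At time 1 the graph has the law of one round. So for $t\ge1$ we have $\Prob(N_t=0)\ge q$, and thus $\operatorname{Var}N_t\ge q\,u(t)^2$. If $u(3)>0$, it follows that $(1/u)'\ge q/t$ on $[1,3]$. In all cases $u(3)\le1/q$.

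Next, consider any partition into $j+1\ge2$ parts, and let $\Lambda$ be the sum of $\pi_e$ over pairs in different parts. A connected graph contains at least $j$ such pairs. Therefore $q\le\Lambda^j/j!$, which gives $\Lambda\ge jq^{1/j}/\eu$. While $N_t=j$, the next merger occurs at rate at least $jq^{1/j}/\eu$, because $\nu_e\ge\pi_e$. Given the state at time 3, each value $j\le N_3$ thus contributes at most $\eu q^{-1/j}$ to the expected integral.

Separating $j=1$, $2\le j\le\log(1/q)$ and larger $j$ gives
\[
\sum_{j=1}^{N_3}q^{-1/j}\le\frac1q+\frac{\log(1/q)}{\sqrt q}+\eu N_3\le\frac2q+\eu N_3 .
\]
The expected integral is at most $\eu(2+\eu)/q\le13/q$.

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
Along the tree, each unit of radius reaches a new device until all are reached. Hence $r\le k$. Also, the set
\[
Z=\{v\notin S:\phi(v)<r\}
\]
has fewer than $\lceil k/2\rceil\le k$ elements.

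Realize the shortcuts as a Poisson process $\omega$ of points $\xi=(e,x)$, $x>0$, with intensity $\lambda_e\,dx$. The point $\xi$ is an edge on $e$ of length $|\xi|=1+x$. This gives the same metric, since only the shortest edge on each pair matters. Points longer than $m$ never affect any distance, and the other points are almost surely finite in number. A superscript $\xi$ will mark quantities computed after deleting the point $\xi$.

\emph{Step 1: from energy to deletions.} The Mecke equation \cite[Thm.~4.1]{last} states that, for nonnegative measurable $H$,
\[
\E\sum_{\xi\in\omega}H(\xi,\omega\setminus\xi)=\E\sum_e\lambda_e\!\int_0^\infty\! H((e,x),\omega)\,dx .
\]
Apply it to $H((e,x),\omega)=(\partial_e\psi-1-x)_+$. Writing $H_\xi=(\partial_e\psi^\xi-|\xi|)_+$, we obtain
\begin{equation}\label{eq:mecke}
\frac12\,\E\sum_e\lambda_e(\partial_e\psi-1)_+^2=\E\sum_{\xi\in\omega}H_\xi .
\end{equation}

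Suppose that $H_\xi>0$. Name the endpoints of $\xi$ so that $\psi^\xi(v)>\psi^\xi(u)+|\xi|$. Then $\psi^\xi(u)=\phi^\xi(u)$ and
\[
\phi(v)=\phi^\xi(u)+|\xi|<\phi^\xi(v).
\]
Every shortest path from $S$ to $v$ ends with $\xi$, so $v$ determines $\xi$. Since $r^\xi\ge r$,
\begin{equation}\label{eq:split}
H_\xi=\min\{\phi^\xi(v),r^\xi\}-\phi(v)\le(r^\xi-r)+b_v,
\end{equation}
where $b_v=\min\{\phi^\xi(v),r\}-\phi(v)$. Call such a device $v$ \emph{critical} if $b_v>0$. All critical devices lie in $Z$.

\emph{Step 2: the sum of $b_v$ over critical devices is at most $6k$.} This is a deterministic packing argument, in the spirit of moat packing for Steiner trees \cite{goemans}. Fix a shortest-path forest rooted at $S$. For critical $v$, let $U_v$ consist of $v$ and its descendants in the forest. The parent edge of $v$ is its point $\xi$.

Suppose that an edge of $\mathcal T$ joins $y\in U_v$ to $z\notin U_v$. Follow the forest from $S$ to $z$, cross to $y$, and follow the forest back to $v$. This route avoids $\xi$, and $\phi(z)\le\phi(y)+1$. Hence $\phi^\xi(v)\le2\phi(y)+2-\phi(v)$, which gives
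\begin{equation}\label{eq:moat}
\phi(y)\ge\phi(v)+b_v/2-1 .
\end{equation}

Say that $v$ is \emph{alive} at an integer $t$ if
\[
\phi(v)\le t<\phi(v)+b_v/2-1 .
\]
In that case $t<r$. Let $Q$ be the component of $v$ in the subgraph of $\mathcal T$ induced by $\{\phi\le t\}$. By \eqref{eq:moat}, $Q\subseteq U_v$. Two distinct devices alive at $t$ have different components, since otherwise each would be a descendant of the other.

Root $\mathcal T$ at a device of $S$, and let $y$ be the vertex of $Q$ nearest to the root. As $Q\cap S=\emptyset$, the vertex $y$ lies in $Z$ and has a parent in $\mathcal T$. That parent has $\phi>t$, so $t-1<\phi(y)\le t$. Thus $y$ determines $t$, then $Q$, and then $v$. There are consequently at most $|Z|\le k$ alive pairs $(v,t)$. Each critical $v$ is alive at no fewer than $b_v/2-2$ integers, so $\sum_vb_v\le2k+4k$.

\emph{Step 3: the change of radius.} Delete each point independently with probability $\epsilon$, and call the new radius $r_\epsilon$. The thinned process has the law obtained by replacing every $x$ with $x/(1-\epsilon)$. This multiplies each length by at most $1/(1-\epsilon)$, so $\E r_\epsilon\le\E r/(1-\epsilon)$.

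Let $N$ be the number of points of length at most $m$. Deletions cannot decrease the radius. Keeping only the outcomes in which exactly one of these points is deleted gives
\[
\E\Big[\epsilon(1-\epsilon)^{N-1}\sum_\xi(r^\xi-r)\Big]\le\E(r_\epsilon-r)\le\frac{\epsilon k}{1-\epsilon}.
\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$. By monotone convergence, $\E\sum_\xi(r^\xi-r)\le k$. Related identities for deletion costs appear in the study of Vickrey payments \cite{janson}.

\emph{Step 4: conclusion.} By \eqref{eq:mecke}, \eqref{eq:split} and Steps 2 and 3,
\[
\E\sum_e\lambda_e(\partial_e\psi-1)_+^2\le14k .
\]
A pair with $\partial_e\psi\ne0$ meets both $S\cup Z$ and the complement of $S$. One of these sets has at most $2k$ elements, so such pairs have total rate at most $2k$. Applying $y^2\le2+2(y-1)_+^2$ to them gives the bound $4k+28k$.

\subsection{Proof of Theorem~\ref{thm:flood}}\label{app:flood}
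Put $\bar w_e=\E[w_e\mid\mathcal C]$ and $\lambda_e=\min\{\bar w_e,\pi_e\}$. These rates sum to at most 1 at each device. Since $I-W^2\preceq2(I-W)$, condition \eqref{eq:rate} implies
\begin{equation}\label{eq:poincare}
\sum_e\bar w_e(\partial_ex)^2\ge\frac\delta2\norm{x-\bar x}^2\quad\text{for all }x .
\end{equation}

\emph{Step 1: the effect of conditioning.} Let $\pi'_e$ be the probability of link $e$ given $\mathcal C$. For $K\ge1$, set $\varepsilon(K)=\sum_e(\pi'_e-K\pi_e)_+$. Since $\bar w_e\le\pi'_e$,
\begin{equation}\label{eq:compare}
\bar w_e\le K\lambda_e+(\pi'_e-K\pi_e)_+ .
\end{equation}
We have $\varepsilon(1/q)=0$, because $\pi'_e\le\pi_e/q$.

For $K\ge\eu$, let $E_0=\{e:\pi'_e>K\pi_e\}$, and let $N$ count the links of $E_0$ present in a round. Jensen's inequality and independence give
\[
K^{\E[N\mid\mathcal C]}\le\frac{\E K^N}q\le\frac1q\exp\Big(K\sum_{e\in E_0}\pi_e\Big).
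\]
Taking logarithms yields $\varepsilon(K)\le\log(1/q)/\log K$. Therefore $\varepsilon(K_k)\le\delta k/12$ for
\[
K_k=\min\{1/q,\ \eu\,q^{-12/(\delta k)}\}.
\]

\emph{Step 2: one growth stage.} Fix any tree and use the notation of Lemma~\ref{lem:energy}. The function $\psi$ equals 0 on at least $k$ devices and equals $r$ on at least $k/2$ devices. Thus $\norm{\psi-\bar\psi}^2\ge kr^2/3$. As $\partial_e\psi\le r$, inequalities \eqref{eq:poincare} and \eqref{eq:compare} give
\[
\frac{\delta kr^2}6\le K_k\sum_e\lambda_e(\partial_e\psi)^2+\frac{\delta kr^2}{12}.
\]
Lemma~\ref{lem:energy} now yields $\E r^2\le384K_k/\delta$, and hence
\begin{equation}\label{eq:stage}
\E r\le\min\{k,\ 20\sqrt{K_k/\delta}\}.
\end{equation}

\emph{Step 3: summing the stages.} Run Dijkstra's algorithm in the auxiliary metric from a device $o$, with a fixed rule for ties. Condition on its history when the settled set is $S$ and the last settled distance is $R$. Edges outside $S$ keep their law. A shortcut leaving $S$ at $y$ is conditioned only to have length at least $R-\operatorname{dist}(o,y)$. By memorylessness, the residual lengths beyond these thresholds are independent and stochastically at most $1+X_e$. Residual lengths of tree edges are at most 1. So \eqref{eq:stage} bounds the expected further distance needed to settle the next $\lceil k/2\rceil$ devices.

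Over successive stages, $|S|$ grows by a factor of at least $3/2$ until it exceeds $m/2$. After that, its complement shrinks by at least half in each stage. Each range $[2^i,2^{i+1})$ thus contains the value $k$ of at most three stages. The largest auxiliary distance $R_o$ from $o$ satisfies
\[
\E R_o\le3\sum_{0\le i\le\log_2m}\min\{2^{i+1},\ 20\sqrt{K_{2^i}/\delta}\}.
\]

Consider first the indices with $2^i\le12/\delta$. Those with $2^i\le(q\delta)^{-1/2}$ form a geometric series of sum $O((q\delta)^{-1/2})$. There are $O(\log(2+q/\delta))$ others, and each contributes $O((q\delta)^{-1/2})$.

Number the indices with $2^i>12/\delta$ by $j=0,1,\dots$. The inequality $y^\gamma\le1+\gamma y$ for $\gamma\in[0,1]$ gives
\[
\sqrt{K_{2^i}}\le\sqrt\eu\,(q^{-1/2})^{2^{-j}}\le\sqrt\eu\,(1+2^{-j}q^{-1/2}).
\]
Summing, for every tree we have
\begin{equation}\label{eq:ecc}
\E R_o\le C\Big(\frac{\log(2+q/\delta)}{\sqrt{q\delta}}+\frac{\log m}{\sqrt\delta}\Big).
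\end{equation}

\emph{Step 4: the actual network.} Let $F_o$ be the time to flood from $o$. For each pair $e$, count rounds from the moment its first endpoint is informed until the link next appears. These waiting times $V_e$ are independent and geometric with parameters $\pi_e$. The informing times are the distances from $o$ for the lengths $V_e$.

Splitting the trials into odd and even ones gives $V_e\le2\min\{V'_e,V''_e\}$ for two independent copies of the family. Since $\lambda_e\le-\log(1-\pi_e)$, we may couple them so that $V'_e\le1+Y_e$ and $V''_e\le1+X_e$, with $X$ independent of $Y$.

Use the tree of Lemma~\ref{lem:tree}, which depends only on $Y$. A shortest auxiliary path uses each tree edge at most once, and $1+Y_e\le4+(Y_e-3)_+$. Therefore
\[
F_o\le8R_o+2\sum_{e\in\mathcal T}(Y_e-3)_+ .
\]
By \eqref{eq:ecc} and Lemma~\ref{lem:tree}, $\E F_o\le CD(m,q,\delta)$. By time reversal, the time until $o$ has heard from everyone has the law of $F_o$. Gathering at $o$ and then broadcasting gives $\E F\le2\E F_o$.

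For the second claim, use $\lambda_e=\E w_e\le\pi_e$. Then \eqref{eq:poincare} holds with $\lambda_e,p$ in place of $\bar w_e,\delta$, so Step 2 gives $\E r\le C/\sqrt p$. There are $O(\log m)$ stages, and Step 4 is unchanged.

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}
(i) The graph is connected exactly when some link joins the two halves. Hence $a\le\Prob(\mathcal C)\le\min\{1,a+n\beta\}$.

Suppose that a link $\{i,j\}$ with $i\le n<j$ is present. Let $N$ count the other long links at $i$ or $j$. It is independent of this link, and $\E N\le2$. Both degrees are at most $3+N$, so $w_{ij},w_{ii},w_{jj}\ge1/(4+N)$. Thus $(W^2)_{ij}\ge2/(4+N)^2$. The link has probability at least $\beta/n$ and implies $\mathcal C$, so Jensen's inequality gives
\[
\E[(W^2)_{ij}\mid\mathcal C]\ge\frac\beta{18\,n\,\Prob(\mathcal C)} .
\]
The claim follows from the two relations
\begin{gather*}
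\norm{x-\bar x}^2-\norm{Wx-\bar x}^2=\sum_{i<j}(W^2)_{ij}(x_i-x_j)^2,\\
\sum_{i\le n<j}(x_i-x_j)^2\ge n\norm{x-\bar x}^2 .
\end{gather*}

(ii) The two sets are at distance at least $n$ along the line. Contact in fewer than $s\le n$ rounds therefore needs a long link. This has probability at most $sn\beta\le1/4$.

(iii) Put $y=n\sqrt\beta$. If $y\le8$, part (ii) gives separation at least $y/(256\sqrt\beta)$, which suffices.

For $y>8$ we use a first-moment estimate of the kind used for gossip with long-range contacts \cite{chatterjee}. Keep the middle link always present, which only speeds up flooding, and start from any device. Let $N_t$ count the informed devices, and let $I_t$ count the maximal intervals that they form. Let $P_t$ count the long links at informed devices in the next round. Its conditional mean is at most $\beta N_t$, and
\[
N_{t+1}\le N_t+2I_t+P_t,\qquad I_{t+1}\le I_t+P_t .
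\]
The mean of $N_t+I_t/\sqrt\beta$ therefore grows by a factor of at most $1+2\sqrt\beta$ per round. Hence $\E N_t\le2\beta^{-1/2}\eu^{2t\sqrt\beta}$.

Take $s=\log(y/4)/(2\sqrt\beta)$ and $t=\lceil s\rceil-1$. Then $\E N_t\le n/2$, so one of the $2n$ devices is informed with probability at most $1/4$.

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
\emph{The losses.} Let $J=1+\lceil2T/s\rceil$. Following \cite{carmon}, let $\Psi(y)=\exp(1-(2y-1)^{-2})$ for $y>1/2$ and $\Psi(y)=0$ otherwise. Let $\Phi(y)=\sqrt\eu\int_{-\infty}^y\eu^{-t^2/2}dt$. For $z\in\mathbb R^J$, set $z_0=1$ and
\[
h_j(z)=\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j).
\]
The functions $\Psi,\Phi$ and their first two derivatives are bounded. Any partial sum of the $h_j$ thus has absolute value at most $C_0J$, gradient norm at most $C_0\sqrt J$, and a tridiagonal Hessian of norm at most $C_0$.

Let $U\in\mathbb R^{d\times J}$ have uniformly random orthonormal columns $u_j$. Fix a smooth cutoff $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For $R\ge\sqrt J$ and $I\subseteq\{1,\dots,J\}$, define
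\[
\Gamma_I(\theta)=\chi(\norm\theta/R)\sum_{j\in I}h_j(U^\top\theta).
\]
This function is $C_1$-smooth with gradient norm at most $C_1\sqrt J$, where $C_1$ does not depend on $R$. Set $R=(2C_1+1)\sqrt J$. Let $\eta(\theta)=\norm\theta^2/4$ for $\norm\theta\le R$, and $\eta(\theta)=R\norm\theta/2-R^2/4$ otherwise.

Devices of $A$ hold $\eta+\frac m{|A|}\Gamma_{\rm odd}$, devices of $B$ hold $\eta+\frac m{|B|}\Gamma_{\rm even}$, and all others hold $\eta$. Then $f$ is $C_2$-smooth and $f(0)-\inf f\le C_2J$. If $|A|,|B|\ge m/4$, each $f_i$ is also $C_2$-smooth with gradient norm at most $C_2\sqrt J$.

We claim that
\begin{equation}\label{eq:large}
\norm{\nabla f(\theta)}\ge\tfrac12\quad\text{if }\norm\theta\ge R\text{ or }|u_J^\top\theta|<1 .
\end{equation}
If $\norm\theta\ge R$, the norm is at least $R/2-C_1\sqrt J\ge1/2$. Otherwise put $z=U^\top\theta$, and take the least $j\ge1$ with $|z_j|<1$. The derivative of $h_j$ in $z_j$ is $-\Psi(|z_{j-1}|)\Phi'(z_j)\le-1$. That of $h_{j+1}$, if present, is nonpositive. So $u_j^\top\nabla f\le-1+z_j/2\le-1/2$.

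\emph{Levels.} Give level 1 to the devices of $A$ and level 0 to the others. After each round, every device takes the largest level among itself and its neighbors. A device of $A$ then adds 1 if its level is even, and a device of $B$ adds 1 if its level is odd. Levels depend only on the graphs.

Let $t_\ell$ be the round in which level $\ell$ first appears. For odd $\ell$, creating level $\ell+1$ requires a chain of transmissions from $A$ to $B$ after round $t_\ell$. For even $\ell$, it requires one from $B$ to $A$. Each $t_\ell$ is a stopping time, so $\Prob(t_{\ell+1}-t_\ell<s)\le1/4$. By Markov's inequality, with probability at least $1/2$ more than half of the first $J-1$ increments are at least $s$. On this event all levels are below $J$ after $T$ rounds.

\emph{Information.} Condition on the graphs and on the algorithm's randomness. Consider a modified execution in which the oracle omits all terms $h_j$ with $j>\ell$ when it answers a device of level $\ell$. By induction, the state of such a device depends on $U$ only through $u_1,\dots,u_\ell$. Treat the output as a query at the largest level.

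Call a query $\theta$ at level $\ell$ \emph{tame} if $\norm\theta>2R$, or if $|u_j^\top\theta|<1/2$ for all $j>\ell$. Given $u_1,\dots,u_\ell$, each later column is uniform on the unit sphere of a subspace of dimension at least $d-J$. By Chebyshev's inequality, a query fails to be tame with probability at most $16JR^2/(d-J)$. For large $d$, all queries are therefore tame with probability at least $3/4$.

Near a tame query, the terms with $j\ge\ell+2$ contribute nothing. The querying device does not hold $h_{\ell+1}$, by parity. So if all queries are tame, the modified and true executions coincide. With probability at least $1/4$ this happens and all levels stay below $J$, and then \eqref{eq:large} applies to the output. Hence some fixed $U$ gives $\E\norm{\nabla f(\hat\theta)}^2\ge1/16$.

\emph{Scaling.} Apply this argument to the losses $\alpha f_i(\theta/\gamma)$, where $\alpha=\Delta/(C_2J)$ and $\gamma^2=C_2\alpha/L$. They satisfy the required assumptions. Squared gradients are multiplied by $L\Delta/(C_2^2J)$, and $J\le4\max\{1,T/s\}$.

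\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
A network with $s$-separated sets has $\E F\ge3s/4$. By Lemma~\ref{lem:reduce}, it suffices to realize each term of the bound as a separation, up to a constant, and to choose the largest.

\emph{First term.} Take two devices linked with probability $q$. A connected round averages exactly, so this is a $(q,1)$-network. The two devices are $1/(4q)$-separated.

\emph{Second term.} If $q<36\delta$, this term is $O(1/q)$ in both parts of the theorem. Otherwise take $a=q$ and $\beta=36q\delta\le q$. For every $1\le n\le1/(36\delta)$ we have $a+n\beta\le2q$ and $2n\le M$. Lemma~\ref{lem:line}(i) shows that $\mathsf L(n,a,\beta)$ is a $(q,\delta)$-network.

For part (a), take $n=\lfloor1/(36\delta)\rfloor$. Then $n\sqrt\beta\ge\sqrt{q/\delta}/12$, and Lemma~\ref{lem:line}(iii) gives separation at least $c\log(2+q/\delta)/\sqrt{q\delta}$.

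For part (b), take $n=\lfloor\beta^{-1/2}\rfloor$, which is at most $1/(36\delta)$ because $q\ge36\delta$. Lemma~\ref{lem:line}(ii) gives separation at least $1/(4\sqrt\beta)$. Here and in the two-device example, each separated set contains at least a quarter of the devices. This proves (b).

\emph{Third term.} Take $a=1$, $\beta=18\delta$ and $n=\lfloor M/2\rfloor$. This is a $(1,\delta)$-network, and $n\sqrt\beta\ge M\sqrt\delta\ge\sqrt M$. Lemma~\ref{lem:line}(iii) gives separation at least $c\log M/\sqrt\delta$. This proves (a).

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The iterates are those of SGD with step $1/L$ and variance at most $\sigma^2/(mb)$. By smoothness,
\[
\E\norm{\nabla f(\theta^{(k)})}^2\le2L\,\E\big[f(\theta^{(k)})-f(\theta^{(k+1)})\big]+\frac{\sigma^2}{mb}.
\]
Let $N$ be the final counter of device 1. It is independent of the gradient samples, so summing over $0\le k\le N$ gives
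\begin{equation}\label{eq:sgd}
\E\norm{\nabla f(\hat\theta)}^2\le2L\Delta\,\E\frac1{N+1}+\frac{\sigma^2}{mb}.
\end{equation}

Let $t_k$ be the first time at which all counters are at least $k$. Then $t_{k+1}-t_k$ is at most the time for every device to have $b$ successful rounds, plus one flooding time. By a Chernoff bound, the first task finishes within a block of $C(b+\log m)/\rho$ rounds with probability at least $1/2$. By Theorem~\ref{thm:flood}, the second finishes within a block of $CD$ rounds with probability at least $1/2$. Disjoint blocks are independent, so both times have geometric tails. Hence $(\E t_k^2)^{1/2}\le k\kappa$ with $\kappa=C(D+(b+\log m)/\rho)$.

It follows that $\Prob(N<k)\le\min\{1,k^2\kappa^2/T^2\}$, and so
\[
\E\frac1{N+1}=\sum_{k\ge1}\frac{\Prob(N<k)}{k(k+1)}\le\min\Big\{1,\frac{2\kappa}T\Big\}.
\]
Substitute this in \eqref{eq:sgd} and take $b=1+\lfloor\sigma\sqrt{\rho T/(mL\Delta)}\rfloor$. For $\sigma=0$ and $\rho=1$ we have $\kappa\le CD$, which gives the last claim.

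\end{document}
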